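# Optimal Accuracy of Mean-Field Models for the Linear Response of Slowly Adapting Neurons with Heterogeneous Spiking Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field models summarize a population of spiking neurons by a few differential equations. For Izhikevich neurons, they are expected to be accurate when the spike-triggered increment $\kappa$ of the recovery variable is small compared to the variable itself. Here, we determine how well *any* model with $n$ state variables can reproduce the linear response of the firing rate in this regime, letting $\kappa\to0$ while the product of $\kappa$ and the recovery time constant stays fixed. We consider an infinite, uncoupled, noise-free population in its asynchronous state, with purely spike-triggered adaptation and infinite peak and reset potentials. The spike thresholds have a Lipschitz density that is supported above rest and positive at rheobase.

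We prove that the smallest worst-case error, relative to the peak response, tends to $1/(2\lfloor n/2\rfloor+2)$. We also prove that a fixed small absolute error $\varepsilon$ requires about $\pi^{-2}\log(1/\kappa)\log(1/\varepsilon)$ variables, and that this many suffice. With a global recovery variable, the required number stays bounded as $\kappa\to0$. The first law extends to vanishingly weak recurrent coupling and, in a band of low frequencies, to full and truncated Lorentzian threshold distributions.

## I. Mean-field descriptions of populations of adapting neurons

The Ott–Antonsen and Lorentzian ansätze reduce networks of theta or quadratic integrate-and-fire neurons to two exact equations [1–3]. Gast, Solla, and Kennedy carried this approach over to Izhikevich (IK) neurons with distributed spike thresholds [4]. Like related reductions [5–7], theirs replaces the recovery variables $u_i$ of the individual neurons by one average. This step is motivated by the condition $u\gg\kappa$, or by slow adaptation. They observed that networks with neuron-specific and with global recovery variables lead to the same equations, and that the agreement with simulations deteriorates as $\kappa$ grows.

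Several refinements are available. Nicola and Campbell condition the recovery variable on the heterogeneous parameter, which gives a continuum of equations [8]. Pietras, Clusella, and Montbrió obtain an exact low-dimensional model by replacing spike-triggered adaptation with a different, quadratic rule [9]. Multi-ensemble methods gain accuracy by adding variables [10, 11]. These works construct particular models. To our knowledge, the best accuracy attainable for the original IK population with a given number of variables has not been determined.

In this article, we determine it for the linear response in the slow-adaptation regime, under the assumptions listed in Sec. II A. The relative error cannot fall below $1/4$ with three variables or below $1/6$ with four (Theorem 1). We then find the number of variables needed for a prescribed absolute error, which separates neuron-specific from global recovery variables (Theorem 2). Finally, we treat the threshold distributions used in [4] at low frequencies (Theorem 3).

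The intuition starts from Ermentrout's observation that slow adaptation linearizes the frequency–current curve [12]. Firing rates $r_i$ near zero therefore have a positive density, while the gain of a neuron at frozen $u_i$ is of order $1/r_i$. Every decade of firing rates between $\sqrt\kappa$ and $1$ then contributes equally to the response, and each decade brings its own time constants.

Our response formula is of the type introduced by Knight [13]. The approximation arguments use classical tools: the bound of an impulse response by its Hankel singular values [14], filters with widely separated poles [15], eigenvalue counting for Hankel operators [16], and equispaced quadrature [17].

## II. Linear response of heterogeneous Izhikevich neurons

### A. The spiking population

We measure voltages from the resting potential and set the capacitance, the leakage parameter, and the synaptic conductance to one. For purely spike-triggered adaptation ($b=0$ in [4]), the network reads

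$$\dot v_i=v_i(v_i-\theta_i)-u_i+I+h(t)+s(E-v_i),\tag{1}$$

$$\dot u_i=-\frac{u_i}{\tau_u}+\kappa\sum_k\delta(t-t_i^k),\qquad \tau_s\dot s=-s+\tau_sJr .\tag{2}$$

A spike occurs at each time $t_i^k$ at which $v_i$ reaches $+\infty$, and $v_i$ is then reset to $-\infty$. The population is infinite, $r$ is its firing rate, $I>0$ is constant, and $h$ is a weak common stimulus. We take $J=s=0$, except in Sec. IV B.

We fix $a=\kappa\tau_u>0$ and let $\kappa\in(0,1)$ be small. A neuron with rate $r_i$ has mean recovery variable $ar_i$, so this is the regime $u\gg\kappa$. The variable $w=v-\theta/2$ obeys

$$\dot w=w^2+\eta-u+h,\qquad \eta=I-\theta^2/4 .\tag{3}$$

In the *asynchronous state*, neurons with $\eta\le0$ rest at $w=-\sqrt{-\eta}$, $u=0$. The others fire periodically, with uniformly distributed phases.

Until Sec. VI, we assume the following.

**(S)** The threshold density $p(\theta)$ is Lipschitz, vanishes below some $\theta_0>0$, and satisfies $p(2\sqrt I)>0$.

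The density of $\eta$ is then $\nu(\eta)=2p(\theta)/\theta$. It is Lipschitz on $[0,\infty)$ and vanishes for $\eta\ge I$. We define

$$A=\frac{a\,\nu(0)}{2\pi^2},\qquad L=\log\frac1\kappa,\qquad H=\frac{AL}{2}.\tag{4}$$

Unless indicated otherwise, $C$ and $O(\cdot)$ involve constants that depend only on $a$ and on upper bounds for $I$ and the Lipschitz constant of $\nu$.

### B. The accuracy of a mean-field model

Let $h$ be bounded and continuous, and zero for $t\le0$. To first order in $h$, the change of the firing rate has Laplace transform $G(\lambda)\hat h(\lambda)$ on $\mathbb H=\{\operatorname{Re}\lambda>0\}$. We derive $G$ below.

A *model with $n$ variables* is any system $\dot{\mathbf x}=\mathbf f(\mathbf x,h)$, $r=f_0(\mathbf x,h)$, with $\mathbf x\in\mathbb R^n$, started at an equilibrium at which $\mathbf f$ and $f_0$ are differentiable. It may depend arbitrarily on $\kappa$, $a$, $I$, and $p$. Its transfer function $R$ is a real rational function of degree at most $n$ that is finite at infinity, and every such function occurs. The optimal error is

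$$\mathcal E_n=\inf_R\|G-R\|,\qquad \|F\|=\sup_{\lambda\in\mathbb H}|F(\lambda)|.\tag{5}$$

For a stable model, $\|G-R\|$ is the largest error in the linear response to a sinusoid of unit amplitude. It is also the largest ratio of the $L^2$ error to the $L^2$ norm of the stimulus.

### C. Derivation of the transfer function

The substitution $w=-\dot\psi/\psi$ turns Eq. (3) into $\ddot\psi+(\eta-u+h)\psi=0$, and spikes into zeros of $\psi$. Hence $\eta$ is the lowest Dirichlet eigenvalue of $-d^2/dt^2+u-h$ between consecutive spikes.

For $h=0$ and period $T$, put

$$\sigma=T/\tau_u,\qquad q=e^{-\sigma},\qquad \beta=\kappa T^2 .$$

On $(0,T)$ we have $u(t)=\kappa e^{-t/\tau_u}/(1-q)$. Let $\eta(T)$ be the lowest eigenvalue and $\psi>0$ its eigenfunction, with $\int_0^T\psi^2=1$. The function $Y=\dot\psi^2+(\eta-u)\psi^2$ satisfies $\dot Y=u\psi^2/\tau_u$. It thus increases from $Q=\dot\psi(0)^2$ to $P=\dot\psi(T)^2$. We set

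$$D=P-Q=\frac1{\tau_u}\int_0^Tu\psi^2dt,\qquad m=\frac{qQ}{P},\qquad B=\frac{q-m}{1-q}=\frac{D}{(e^\sigma-1)P}.\tag{6}$$

If the potential changes by $\delta V$ and the two endpoints move by $\delta t_0$ and $\delta t_1$, the eigenvalue changes to first order by

$$\int\psi^2\,\delta V\,dt+Q\,\delta t_0-P\,\delta t_1 .\tag{7}$$

In particular, $\eta'(T)=-P(1+B)<0$. Since $\int_0^Tu=a$, the Poincaré inequality and the test function $\sin(\pi t/T)$ give

$$\frac{\pi^2}{T^2}+\int_0^Tu\psi^2dt\le\eta(T)\le\frac{\pi^2}{T^2}+\frac{2a}{T}.\tag{8}$$

So each $\eta>0$ has exactly one period $T$. The weight $\nu_T=\nu(\eta(T))$ vanishes for $T\le T_0=\pi/\sqrt I$.

Let $X(t)$ be the first-order advance of a spike that would have occurred at time $t$. The eigenvalue $\eta$ must not change, so Eq. (7) yields

$$PX(t+T)-QX(t)-D(1-q)\sum_{j\ge0}q^jX(t-jT)=\int_0^T\psi(t')^2h(t+t')\,dt' .$$

The sum is the change of $u$ caused by the displaced earlier spikes. With

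$$\xi=\lambda T,\qquad y=|\xi|,\qquad W=\int_0^T\psi(t)^2e^{-\lambda(T-t)}dt,$$

the Laplace transform of this recursion gives

$$\hat X=\frac{W\,(1-qe^{-\xi})}{P\,(1-e^{-\xi})(1-me^{-\xi})}\,\hat h .\tag{9}$$

The mean spike count of these neurons up to time $t$ changes by $X(t)/T$, so their rate response is $\lambda\hat X/T$. We integrate against $\nu\,d\eta$, use $|\eta'|=P(1-m)/(1-q)$, and expand in partial fractions:

$$G(\lambda)=\int_{T_0}^\infty\nu_T\,\frac{\lambda W}{T}\left[\frac1{1-e^{-\xi}}+\frac{B}{1-me^{-\xi}}\right]dT.\tag{10}$$

Three observations justify this averaging.

- For firing neurons, the phase $2\arctan w$ obeys an equation with uniformly bounded coefficients and crosses $\pi$ at speed $2$. On a finite time interval, spike times are therefore Lipschitz in the stimulus amplitude, uniformly over neurons. We may thus differentiate under the integral.
- A resting neuron needs a time of at least $\pi/(2\sqrt{\sup|h|})$ to spike, so it does not contribute at first order.
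- The kernel that maps $h$ to $X$ is nonnegative, and Eq. (10) converges for real $\lambda>0$ by Lemma 1 below. Fubini's theorem therefore applies to the Laplace transform.

### D. Estimates for a single neuron

Write $\gamma=-\log m$, $\gamma_0=\sigma+\beta/(2\pi^2)$, and

$$W_0(\xi)=\int_0^12\sin^2(\pi x)\,e^{-\xi(1-x)}dx=O\big((1+y)^{-3}\big).$$

**Lemma 1.** *There is $\beta_0\in(0,1)$ such that the following hold for $T\ge T_0$ and $\lambda\in\mathbb H$.*

*(i) $|\nu_T-\nu(0)|\le C/T$ and $|T\partial_T\nu_T|\le C$.*

*(ii) $|W|\le\min\{1,C(1+\beta)y^{-3}\}$ and $|T\partial_TW|\le y+C\beta$.*

*(iii) If $\beta\le\beta_0$, then*

$$B/T=a/(2\pi^2)+O(\beta),\qquad W=W_0+O(\beta),\qquad \gamma=\gamma_0+O(\beta^2).$$

*Both $\gamma$ and $\gamma_0$ are comparable to $\beta$. Moreover, $\gamma\le1$, $0\le T\gamma'\le C$, $|T^2\gamma''|\le C$, and $|\partial_TB|\le C$.*

*(iv) If $\beta\ge\beta_0/2$, then $1-m\ge1/C$ and $B|W|\le C\min\{(\kappa T)^{-1},\,T^{-2}|\lambda|^{-3}\}$.*

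*Proof.* Equation (8) and $u\ge u(T^-)$ give

$$\frac{\kappa}{T}\,\frac{\sigma}{e^\sigma-1}\le D\le\frac{2\kappa}{T}.\tag{11}$$

The oscillation of $u$ is $\kappa$, so $\pi^2/T^2\le\int\dot\psi^2\le\pi^2/T^2+\kappa$. Together with $QT\le\int Y=2\int\dot\psi^2\le PT$, this gives

$$2\pi^2\le T^3P\le2\pi^2+4\beta.\tag{12}$$

Hence $|\eta'|\le P+D/\sigma\le C/T$. With Eq. (8), this proves (i).

The function $\ddot\psi=(u-\eta)\psi$ changes sign at most once, and $\dot\psi^2=Y\le P$ at that point. Thus $\dot\psi^2\le P$ everywhere, and $\dot\psi^2$ has at most three monotone pieces. It follows that $d^2(\psi^2)/dt^2=4\dot\psi^2-2Y$ has supremum and total variation $O(P)$. Three integrations by parts give

$$|W|\le CP/|\lambda|^3.\tag{13}$$

This proves the first bound in (ii).

Next, $\phi(x)=\sqrt T\psi(Tx)$ is the Dirichlet ground state on $[0,1]$ for the convex potential $\beta U_\sigma$, where

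$$U_\sigma(x)=\frac{e^{-\sigma x}-e^{-\sigma}}{1-e^{-\sigma}}.$$

Both $U_\sigma$ and $\sigma\partial_\sigma U_\sigma$ are uniformly bounded. By Lavine's theorem [18], the first two Dirichlet eigenvalues of a convex potential on $[0,1]$ differ by at least $3\pi^2$. First-order perturbation theory gives $\|T\partial_T\phi\|_2\le C\beta$. Since $W=\int_0^1\phi^2e^{-\xi(1-x)}dx$, the second bound in (ii) follows.

For (iii), note that $\sigma=\beta/(aT)\le C\beta$. Near $(\beta,\sigma)=(0,0)$, the ground state is analytic in $(\beta,\sigma)$ with values in $C^1[0,1]$, and it equals $\sqrt2\sin\pi x$ at $\beta=0$. Also

$$T^3D=\beta\,\frac{\sigma}{1-e^{-\sigma}}\int_0^1e^{-\sigma x}\phi^2dx .$$

Consequently $B/(aT)$ and $(\gamma-\sigma)/\beta=\beta^{-1}\log(1+D/Q)$ are analytic in $(\beta,\sigma)$, and both equal $1/(2\pi^2)$ at the origin. As $T\partial_T=2\beta\partial_\beta+\sigma\partial_\sigma$, (iii) follows for small $\beta_0$.

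For (iv), if $\sigma\ge1$ then $m\le q\le1/e$. If $\sigma\le1$, Eqs. (11) and (12) give $1-m\ge D/P\ge\beta/(4\pi^2+8\beta)$. The bounds on $B|W|$ follow from $B\le D/(\sigma P)\le1/\sigma$ and Eqs. (11) and (13). ∎

## III. The population response under slow adaptation

### A. Separation of three frequency scales

We will compare $G$ with $A\mathcal L_\kappa$, where

$$\mathcal L_\kappa(\lambda)=\log(1+\lambda/\kappa)-2\log(1+\lambda/\sqrt\kappa)+\log(1+\lambda).\tag{14}$$

Direct integration gives two further forms:

$$\mathcal L_\kappa=\int_{\sqrt\kappa}^1\frac{d\omega}{\lambda+\omega}-\int_\kappa^{\sqrt\kappa}\frac{d\omega}{\lambda+\omega}=\int_1^\infty\frac{(1-\kappa T^2)_+}{(1+\lambda T)(1+\kappa T/\lambda)}\,\frac{dT}{T}.\tag{15}$$

The remainder will turn out to vary only near the three scales $\varsigma\in\{\kappa,\sqrt\kappa,1\}$. To express this, we call a family of functions $F_\kappa$ on $\mathbb H$ *tame* if it has two properties.

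- **(T1)** It is uniformly bounded, and uniformly equicontinuous as a function of $\log\lambda$.
- **(T2)** Its oscillation on any radial segment that avoids the three windows $1/M<|\lambda|/\varsigma<M$ tends to zero as $M\to\infty$, uniformly in $\kappa$ and in the segment.

Tameness is preserved by sums, products, uniform limits, and division by tame families that stay away from zero. We will often use the following sufficient condition.

**(∗)** For one of the three scales, the functions $F_\kappa(\varsigma z)$ are uniformly bounded, are uniformly equicontinuous on each half-annulus $1/M\le|z|\le M$, and converge as $z\to0$ and as $z\to\infty$, uniformly in $\kappa$.

**Proposition 1.** *The family $G-A\mathcal L_\kappa$ is tame. In particular, uniformly on $\mathbb H$,*

$$G(\lambda)=\Phi(\log|\lambda|)+O(1),\qquad \Phi(x)=A\,\big(\min\{x+L,-x\}\big)_+ .\tag{16}$$

Thus the gain is a tent-shaped function of log-frequency, with height $H$ at $|\lambda|=\sqrt\kappa$. Equation (16) follows from the first assertion, because $\log(1+z)-\max\{0,\log|z|\}$ is bounded on $\mathbb H$. The proof occupies the next two subsections. It does not use the sign of $\nu$.

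### B. Removal of the resonances

Let $\vartheta(y)=\min\{1,(2-y)_+\}$ and $c_1(\beta)=\vartheta(2\beta/\beta_0)$. Split Eq. (10) as $G=G_1+G_2+G_3$, where

$$G_1=\int\nu_T\,\frac{\xi W}{1-e^{-\xi}}\,\frac{dT}{T^2},\qquad G_2=\int\nu_T\,c_1(\beta)\,\frac BT\,\frac{\xi W}{1-e^{-\xi-\gamma}}\,\frac{dT}{T},$$

and $G_3$ is $G_2$ with $1-c_1$ in place of $c_1$. The denominators in $G_1$ and $G_2$ nearly vanish when the stimulus frequency is a multiple of a firing frequency. The next lemma shows that these resonances average out.

**Lemma 2.** *On an interval of length at most $2$, let $\Lambda$ take values in $\mathbb H$ and satisfy $|\Lambda(y)-\Lambda(y')|\ge|y-y'|$ and $|\Lambda'|+|\Lambda''|\le C$. Let $f$ be Lipschitz and vanish at the endpoints, with $|f|\le M_0$ and $|f'|\le M_1$. Put $K_\delta=1/(1-e^{-\Lambda-\delta})$. Then, for $0<\delta\le1$,*

$$\Big|\int f\,(K_\delta-K_0)\,dy\Big|\le C\delta^{1/24}M_0^{11/12}M_1^{1/12}.$$

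*Proof.* We have $|K_\delta|\le C/\min\{1,\operatorname{dist}(\Lambda+\delta,2\pi i\mathbb Z)\}$. The curve $\Lambda+\delta$ comes within distance $1$ of boundedly many points of $2\pi i\mathbb Z$. Its distance from such a point is at least $\max\{\delta,|y-y_*|/2\}$, where $y_*$ is the parameter of closest approach. Hence $\int|K_\delta|^2\le C/\delta$, and so $\int|K_\delta|\le C\delta^{-1/2}$.

We bound $\int f\,\partial_\delta K_\delta$ in two ways. Since $|\partial_\delta K_\delta|\le|K_\delta|^2$, its modulus is at most $CM_0/\delta$. Since $\partial_\delta K_\delta=\partial_yK_\delta/\Lambda'$, an integration by parts bounds it by $CM_1\delta^{-1/2}$. Take the geometric mean with weights $11/12$ and $1/12$, and integrate in $\delta$. ∎

Define $G_1^\delta$ and $G_2^\delta$ by replacing $1/(1-e^{-\xi-\gamma})$ with

$$\mathcal K(\xi,\gamma)=\frac{\vartheta(y)}{1-e^{-\xi-\gamma}}+\frac{1-\vartheta(y)}{1-e^{-\xi-\gamma-\delta}},$$

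where $\gamma$ is read as $0$ for $G_1$. Use $y=|\lambda|T$ as the integration variable, and write $1-\vartheta(y)=\sum_{j\ge2}(1-|y-j|)_+$.

We apply Lemma 2 to the $j$th term. The interval is the part of $[j-1,j+1]$ where $T\ge T_0$ and, for $G_2$, where $\beta\le\beta_0$. The curve is $\Lambda=\xi+\gamma$. It meets the hypotheses by Lemma 1(iii), since $\operatorname{Re}\xi$ and $\gamma$ are both nondecreasing in $y$.

For $G_1$, the function $f$ is $(1-|y-j|)_+\,\nu_T\,\lambda W/y$. Interpolating in Lemma 1(ii) and using $1+\beta\le CT^2$, we get

$$|W|\le CT^{4/5}y^{-6/5}.\tag{17}$$

On one interval, $T$ varies by at most a factor $3$. We can therefore take $M_0=CT^{-1/5}j^{-6/5}$ and $M_1=CT$, and the $j$th term is at most $C\delta^{1/24}j^{-11/10}$. For $G_2$, Lemma 1 allows $M_0=Cj^{-3}$ and $M_1=C$. Summing over $j$ gives

$$\|G_1-G_1^\delta\|+\|G_2-G_2^\delta\|\le C\delta^{1/24}.$$

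It remains to prove that $G_1^\delta+G_2^\delta+G_3-A\mathcal L_\kappa$ is tame for each fixed $\delta$.

### C. Extraction of the logarithm

Constants may now depend on $\delta$. Put $z=\lambda/\sqrt\kappa$ and $\varrho=\sqrt\kappa\,T$, so that $\xi=z\varrho$ and $\beta=\varrho^2$. For $0\le\gamma\le1$ and $\operatorname{Re}\xi\ge0$, the function $\widetilde{\mathcal K}=(\xi+\gamma)\mathcal K$ is Lipschitz on bounded sets and satisfies

$$|\widetilde{\mathcal K}|+|\partial_\gamma\widetilde{\mathcal K}|\le C(1+y).$$

*The term $G_1^\delta$.* By Eq. (17) and $|W|\le1$, its integrand is at most $CT^{-6/5}(1+y)^{-1/5}$. So $G_1^\delta$ is a uniform limit of integrals over bounded ranges of $T$. These are Lipschitz in $\lambda$ on bounded sets and vanish at infinity, uniformly in $\kappa$. They satisfy (∗) with $\varsigma=1$.

*The term $G_3$.* By Lemma 1(iv), this is an integral over $\varrho\ge\sqrt{\beta_0/2}$ whose integrand is at most $C\min\{|z|\varrho^{-2},|z|^{-2}\varrho^{-3}\}$. For bounded $\varrho$ and $z$, the integrand is uniformly Lipschitz in $z$. So (∗) holds with $\varsigma=\sqrt\kappa$.

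*The term $G_2^\delta$.* Let $c_2(\xi)=W_0(\xi)\widetilde{\mathcal K}(\xi,0)$. Then $c_2(0)=1$ and $|c_2|\le C(1+y)^{-2}$. By Lemma 1(ii) and (iii), the difference

$$\frac BT\,\xi W\mathcal K(\xi,\gamma)-\frac{a}{2\pi^2}\,c_2(\xi)\,\frac{\xi}{\xi+\gamma_0}$$

is $O(\min\{\beta,y\})$ for $y\le1$, and $O(\min\{\beta y,y^{-2}\})$ for $y\ge1$. In both cases it is $O(\varrho\min\{y,1/y\}^{1/2})$.

Its integral against $\nu_Tc_1\,d\varrho/\varrho$ is therefore $O(\min\{|z|,1/|z|\}^{1/2})$. The range $\varrho\le\varrho_0$ contributes $O(\varrho_0)$, and on the remaining range the integrand is uniformly Lipschitz in $z$ on each half-annulus. Thus this integral satisfies (∗).

Next, set $c_3(\zeta)=1/(1+\zeta/(2\pi^2))$. Since $\gamma_0/\xi=(\kappa T/\lambda)\,[1/(2\pi^2)+1/(aT)]$, we have

$$\frac{\xi}{\xi+\gamma_0}=c_3(\kappa T/\lambda)+O(1/T),\qquad \nu_T=\nu(0)+O(1/T).$$

Each factor in the integrand is tame for fixed $T$, uniformly on compact ranges of $T$, and the $O(1/T)$ terms are integrable against $dT/T$. Up to a tame family, therefore,

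$$G_2^\delta=A\int_1^\infty c_1(\kappa T^2)\,c_2(\lambda T)\,c_3(\kappa T/\lambda)\,\frac{dT}{T}.\tag{18}$$

The last expression in Eq. (15) has the same form, with other cutoff functions $\tilde c_i$. All six cutoffs are Lipschitz on bounded sets, equal $1$ at zero, and decay at least as the inverse of their argument.

Let $d$ be the difference of the two products. Put $Z=\max\{|z|,1/|z|\}$ and $\rho=Z\varrho$. The three arguments are $\rho^2/Z^2$, $\rho z/Z$, and $\rho/(zZ)$, so $|d|\le C\min\{\rho,1/\rho\}$. We must show that

$$\int_{\rho_0}^\infty d\,\frac{d\rho}{\rho},\qquad \rho_0=\max\{|\lambda|,\kappa/|\lambda|\},$$

is tame.

Property (T1) follows from the bound on $d$. Indeed, $\log\rho_0$ is Lipschitz in $\log\lambda$, and so are the three arguments for bounded $\rho$. For (T2), we distinguish three cases.

- If $|\lambda|\ge M$ or $|\lambda|\le\kappa/M$, the integral is $O(1/M)$.
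- If $M\sqrt\kappa\le|\lambda|\le1/M$, it tends uniformly, as $M\to\infty$, to $\int_0^\infty(c_2-\tilde c_2)(\rho e^{i\arg\lambda})\,d\rho/\rho$. This is constant on each ray.
- If $M\kappa\le|\lambda|\le\sqrt\kappa/M$, the same holds with $c_3-\tilde c_3$ and $-\arg\lambda$.

This completes the proof of Proposition 1. ∎

## IV. Mean-field modeling with a given number of variables

### A. The optimal error

**Theorem 1.** *For the uncoupled population under assumption (S), $\|G\|=H+O(1)$ and*

$$\mathcal E_n=\frac{H}{2\lfloor n/2\rfloor+2}+O(1),\tag{19}$$

*uniformly in $n\ge0$ and $\kappa\in(0,1)$. In particular, $\mathcal E_n/\|G\|\to1/(2\lfloor n/2\rfloor+2)$ as $\kappa\to0$.*

The theorem follows from Eq. (16) and the next lemma.

**Lemma 3.** *Let $\Psi$ be a compactly supported function on $\mathbb R$ with Lipschitz constant $c$, which rises monotonically from $0$ to $H>0$ and then falls monotonically to $0$. Let $F$ be holomorphic on $\mathbb H$, with $|F(\lambda)-\Psi(\log|\lambda|)|\le C_0$. Put $k=\lfloor n/2\rfloor$ and $e_*=H/(2k+2)$. Then*

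$$e_*-2C_0\le\inf_R\|F-R\|\le e_*+3c+C_0 ,$$

*where $R$ ranges over real rational functions of degree at most $n$.*

*Proof of the lower bound.* Suppose $\epsilon=\|F-R\|$ is finite. Then $R=R(\infty)+\hat g$, where the impulse response $g$ is real and decays exponentially. The Hankel operator $\Gamma$ on $L^2(0,\infty)$, with kernel $g(t+t')$, maps time-reversed past inputs to future outputs. It is self-adjoint and has rank at most $n$.

The Fourier multiplier $\overline{F(i\omega)}$ is anticausal, so subtracting it from $R$ does not change the map from past to future. Since $|\operatorname{Im}F|\le C_0$,

$$\|\Gamma\|\le\|R-\overline F\|\le\epsilon+2C_0 .$$

Expand $g(t+t')=\sum_j\mu_jf_j(t)f_j(t')$ in real orthonormal eigenfunctions, and set $t=t'$. If $\Gamma$ has $n_+$ positive and $n_-$ negative eigenvalues, the positive and negative parts of $g$ satisfy

$$\int_0^\infty g_\pm\,dt\le2n_\pm(\epsilon+2C_0).$$

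Choose $\lambda_*>0$ with $\Psi(\log\lambda_*)=H$. Then

$$R(\lambda_*)-R(\infty)=\int g\,e^{-\lambda_*t}dt\le\int g_+\,dt,$$

$$R(\lambda_*)-R(0)=-\int g\,(1-e^{-\lambda_*t})\,dt\le\int g_-\,dt .$$

Both left-hand sides are at least $H-2(\epsilon+C_0)$. One of $n_+,n_-$ is at most $k$. Hence $H\le(2k+2)(\epsilon+2C_0)$.

*Proof of the upper bound.* For $1\le j\le k$, choose a node $x_j$ on the rising flank and a node $x_j'$ on the falling flank at which $\Psi=2je_*$. Define

$$R=e_*+e_*\sum_{j=1}^k\big(\chi_{x_j}-\chi_{x_j'}\big),\qquad \chi_{x}(\lambda)=\frac{\lambda-e^{x}}{\lambda+e^{x}}.\tag{20}$$

This is a stable model with $2k$ variables. With $x=\log|\lambda|$, we have $|\chi_{x_j}|\le1$ and

$$|\chi_{x_j}-\operatorname{sgn}(x-x_j)|\le2e^{-|x-x_j|}.$$

Suppose $x$ is on the rising side; the other side is symmetric. If $|\Psi(x)-2je_*|\le e_*$ for some $1\le j\le k$, call one such node $x_j$ active. All other nodes are at least $e_*/c$ from $x$ and at least $2e_*/c$ from each other. Replacing their terms by signs changes $R$ by at most $2e_*/\sinh(e_*/c)\le2c$.

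If no node is active, what remains is $e_*$ or $(2k+1)e_*$, and it lies within $e_*$ of $\Psi(x)$.

Otherwise, what remains is $2je_*+e_*\chi_{x_j}$, while $\Psi(x)=2je_*+e_*\alpha$ with $\alpha$ between $0$ and $\operatorname{sgn}(x-x_j)$. If $|x-x_j|\le1$, then $e_*|\alpha|\le c$, and the difference is at most $e_*+c$. If $|x-x_j|>1$, then $\chi_{x_j}$ is within distance $1$ of both $0$ and $\operatorname{sgn}(x-x_j)$. By convexity it is within distance $1$ of $\alpha$. In all cases $|R-\Psi|\le e_*+3c$. ∎

### B. Effects of weak recurrent coupling

Now let $J\ge0$, and linearize Eqs. (1) and (2) about an asynchronous state with synaptic activation $s_*=\tau_sJr$. Evaluate $\nu$ and $H$ for $\eta=I+s_*E-(\theta+s_*)^2/4$, and put

$$J_e=\tau_sJ\big(E-\sqrt{I+s_*E}\big).$$

This effective coupling is positive for excitation and negative for inhibition. Constants may now also depend on $p$, $I$, $E$, and $\tau_s$.

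**Corollary 1.** *Assume (S) and $E\ne\sqrt I$. There is $J_0>0$, independent of $\kappa$, such that the following holds whenever $J\le J_0$ and $J_eH\le1/2$. The network response has peak $H_J+O(1)$, where $H_J=H/(1-J_eH)$, and Eq. (19) holds for it with $H_J$ in place of $H$.*

*Proof.* Equation (8) gives $r\le\sqrt{I+s_*|E|}/\pi$. Hence $s_*=O(J)$, and the constants in Eq. (16) are uniform in $J\le J_0$.

In the variable $w=v-(\theta+s)/2$, a perturbation $\tilde s$ of $s$ acts as the current $[E-(\theta+s_*)/2]\tilde s-\dot{\tilde s}/2$. Let $G^E$ be Eq. (10) with the extra Lipschitz weight $E-(\theta+s_*)/2$. The transfer function of the network is

$$F=G\left[1-\frac{\tau_sJ}{1+\tau_s\lambda}\Big(G^E-\frac\lambda2G\Big)\right]^{-1}.$$

Apply Eq. (16) to $G$ and $G^E$, and note that $|\lambda|\,\Phi(\log|\lambda|)$ is bounded. The bracket equals $1-J_e\Phi+O(J)$. For small $J_0$ we have $J\le C|J_e|$, and $|J_e|\Phi/(1-J_e\Phi)^2\le2$. Hence

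$$F=\frac{\Phi}{1-J_e\Phi}+O(1).$$

Lemma 3 applies to this profile with $c=4A$. ∎

We conclude that the same limiting relative error holds whenever $\kappa$ and $J$ both tend to zero subject to $J_eH\le1/2$. For inhibition, this last condition is automatic.

## V. Mean-field modeling at a prescribed accuracy

### A. Neuron-specific and global recovery variables

Equation (19) does not resolve errors below its $O(1)$ term. We now consider the least number $n_\kappa(\varepsilon)$ of variables with which an error of at most $\varepsilon$ can be achieved.

**Theorem 2.** *For the uncoupled population under assumption (S), and for each fixed $0<\varepsilon<\pi A$,*

$$\frac1{\pi^2}\log\Big(\frac{2\pi A}{\varepsilon}-1\Big)\le\liminf_{\kappa\to0}\frac{n_\kappa(\varepsilon)}{\log(1/\kappa)}\le\limsup_{\kappa\to0}\frac{n_\kappa(\varepsilon)}{\log(1/\kappa)}\le\frac1{\pi^2}\log\Big(\frac{2\pi A}{\varepsilon}+2\Big).\tag{21}$$

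*If all neurons instead share one recovery variable, $\tau_u\dot u=-u+ar$, then $n_\kappa(\varepsilon)$ stays bounded as $\kappa\to0$.*

The two bounds in Eq. (21) differ by $O(\varepsilon/A)$. We first show that a tame remainder costs only a bounded number of variables.

**Lemma 4.** *Let $F_\kappa$ be tame, holomorphic, and real on the real axis, and let $\varepsilon'>0$. For all small $\kappa$, $F_\kappa$ is within $\varepsilon'$ of a real rational function whose degree is bounded independently of $\kappa$.*

*Proof.* Otherwise the required degree diverges along some sequence $\kappa\to0$. By (T1) and the Arzelà–Ascoli theorem, we may assume that $F_\kappa(\kappa z)$, $F_\kappa(\sqrt\kappa z)$, and $F_\kappa(z)$ converge uniformly on each half-annulus. Call the limits $F_1$, $F_2$, and $F_3$.

By (T2), each $F_i$ has radial limits at $0$ and $\infty$, uniformly in the direction. By Lindelöf's theorem, such limits of a bounded holomorphic function do not depend on the direction. So each $F_i$ extends continuously to the closed half-plane, including $\infty$.

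Property (T2) also gives $F_1(\infty)=F_2(0)$ and $F_2(\infty)=F_3(0)$. Consequently

$$F_\kappa(\lambda)-\big[F_1(\lambda/\kappa)+F_2(\lambda/\sqrt\kappa)+F_3(\lambda)-F_2(0)-F_3(0)\big]$$

tends to zero uniformly in the three windows, and then by (T2) on all of $\mathbb H$. Each $F_i$ is a uniform limit of real polynomials in $(1-z)/(1+z)$. This bounds the required degree along the sequence, a contradiction. ∎

The last assertion of Theorem 2 follows from this lemma. With a global recovery variable, the stationary value $u_*=ar$ does not depend on $\kappa$, and the transfer function is

$$\frac{G_0}{1+aG_0/(1+\tau_u\lambda)},\qquad G_0(\lambda)=\frac2\pi\int_0^\infty\frac{\nu(\eta+u_*)\sqrt\eta}{\lambda^2+4\eta}\,d\eta.\tag{22}$$

Here $G_0$ is the response without adaptation, obtained from Eq. (9) with $m=q$ and $W=W_0$. It is the Cauchy integral of a compactly supported Hölder function. It is therefore continuous on the closed half-plane and vanishes at infinity, and $G_0(0)\ge0$.

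The denominator in Eq. (22) equals $1+aG_0(0)/(1+\tau_u\lambda)+o(1)$ uniformly, so it stays away from zero for small $\kappa$. The family is tame, and Lemma 4 applies.

### B. Lower bound on the number of variables

Suppose $\|G-R\|\le\varepsilon$ with $R$ of degree $n$, and fix $\varepsilon/A<\mu'<\mu<\pi$. By Proposition 1 and Lemma 4, $\mathcal L_\kappa$ is at distance less than $\mu'$ from a rational function of degree $n+O(1)$, where the constant is independent of $\kappa$. So the Hankel operator $\Gamma$ of $\mathcal L_\kappa$ has at most $n+O(1)$ eigenvalues of modulus at least $\mu'$.

By Eq. (15), $\Gamma=\Gamma_+-\Gamma_-$ with $\Gamma_\pm=S_\pm^*S_\pm$. Here $S_+$ and $S_-$ are the Laplace transforms from $L^2(0,\infty)$ to $L^2(\sqrt\kappa,1)$ and to $L^2(\kappa,\sqrt\kappa)$. In logarithmic coordinates, $S_\pm S_\pm^*$ is convolution with $1/(2\cosh(x/2))$ on an interval of length $L/2$. This kernel has Fourier transform $\pi/\cosh\pi\omega$.

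We use the Kac–Murdock–Szegő theorem [19]. Convolution with a real, even, integrable kernel $f$, restricted to an interval of length $\ell\to\infty$, has

$$\frac{\ell}{2\pi}\,\big|\{\omega:\hat f(\omega)>\mu\}\big|+o(\ell)$$

eigenvalues above $\mu>0$, provided $\{\hat f=\mu\}$ has measure zero. Thus the span $V$ of the eigenvectors of $\Gamma_+$ with eigenvalues above $\mu$ has

$$\dim V=\frac{L}{2\pi^2}\operatorname{arcosh}\frac\pi\mu+o(L).$$

The two operators overlap very little:

$$\operatorname{tr}(\Gamma_-\Gamma_+)=\|S_-S_+^*\|_{\rm HS}^2\le\int_0^\infty\!\!\int_0^\infty e^{-x-x'}dx\,dx'=1 .$$

The compression of $\Gamma_-$ to $V$ therefore has trace at most $1/\mu$. So the quadratic form of $\Gamma$ is at least $\mu'$ on a subspace of $V$ of codimension at most $1/[\mu(\mu-\mu')]$.

By the min–max principle, $\Gamma$ has at least $\dim V-O(1)$ eigenvalues $\ge\mu'$. Exchanging $\Gamma_+$ and $\Gamma_-$ gives as many eigenvalues $\le-\mu'$. Hence

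$$n\ge\frac{L}{\pi^2}\operatorname{arcosh}\frac\pi\mu-o(L).$$

Let $\mu\downarrow\varepsilon/A$ and use $\operatorname{arcosh}x\ge\log(2x-1)$. This proves the lower bound in Eq. (21).

### C. Construction of a model that nearly attains the bound

The midpoint rule with step $\ell$ for $\log(1+z)=\int_0^\infty z\,(z+e^x)^{-1}dx$ is

$$\Sigma(z)=\sum_{j\ge0}\frac{\ell z}{z+e^{(j+1/2)\ell}}.$$

An integration by parts gives

$$\Sigma(z)-\log(1+z)=\int_0^\infty\Big(\ell\Big\lfloor\frac x\ell+\frac12\Big\rfloor-x\Big)\frac{ze^x}{(z+e^x)^2}\,dx .$$

Let $\Pi(z)$ be the same integral over the whole line. We insert the Fourier series of the sawtooth and use $\int e^{i\omega x}ze^x(z+e^x)^{-2}dx=z^{i\omega}\pi\omega/\sinh\pi\omega$. This gives

$$\Pi(z)=2\pi\sum_{j\ge1}(-1)^j\,\frac{\sin(2\pi j\ell^{-1}\log z)}{\sinh(2\pi^2j/\ell)} .$$

Thus $\Pi(e^\ell z)=\Pi(z)$, and if $e^{\pi^2/\ell}>2$,

$$\|\Pi\|\le\sum_{j\ge1}\frac{\pi}{\sinh(\pi^2j/\ell)}\le\frac{2\pi}{e^{\pi^2/\ell}-2}.$$

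The integral representations also show that $\Sigma(z)-\log(1+z)-\Pi(z)z/(1+z)$ is continuous on the closed half-plane and vanishes at $0$ and $\infty$.

Fix $\ell$ with $e^{\pi^2/\ell}>2\pi A/\varepsilon+2$, so that $A\|\Pi\|<\varepsilon$. Put $N=\lceil L/(2\ell)\rceil$ and $\tilde\kappa=e^{-2N\ell}$, and define

$$\tilde R(\lambda)=\Sigma(\lambda/\tilde\kappa)-2\Sigma(\lambda/\sqrt{\tilde\kappa})+\Sigma(\lambda).$$

All but $2N$ of the poles cancel, so $\tilde R$ is rational of degree $2N$. Since $\tilde\kappa$ is comparable to $\kappa$, Eq. (14) and condition (∗) show that, up to a tame family, $\tilde R-\mathcal L_\kappa$ equals $\Pi(\lambda)$ times

$$\frac{\lambda}{\lambda+\tilde\kappa}-\frac{2\lambda}{\lambda+\sqrt{\tilde\kappa}}+\frac{\lambda}{\lambda+1}=\frac{\lambda}{\lambda+\tilde\kappa}\cdot\frac{\sqrt{\tilde\kappa}-\lambda}{\sqrt{\tilde\kappa}+\lambda}\cdot\frac{(1-\sqrt{\tilde\kappa})^2}{\lambda+1}.$$

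Each factor on the right has modulus at most $1$. By Proposition 1, $G-A\tilde R$ is therefore the sum of a tame holomorphic family and a function of norm at most $A\|\Pi\|<\varepsilon$. Lemma 4 gives $n_\kappa(\varepsilon)\le L/\ell+O(1)$, with a constant independent of $\kappa$. Optimizing $\ell$ completes the proof of Theorem 2. ∎

## VI. Full and truncated Lorentzian threshold distributions

The distributions used in [4] do not satisfy (S). The full Lorentzian extends below rest, and the truncated one has jumps. At low frequencies, however, only the neurons near rheobase matter.

**Theorem 3.** *Consider the uncoupled population. Assume only that the distribution of $\eta=I-\theta^2/4$ has a Lipschitz density $\nu$ near $0$, with $\nu(0)>0$. There is $\omega_0>0$, independent of $\kappa$, such that the peak response over $0<\omega\le\omega_0$ is $H+O(1)$ and, for each fixed $n$, as $\kappa\to0$,*

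$$\inf_R\ \sup_{0<\omega\le\omega_0}|G(i\omega)-R(i\omega)|=\frac{H}{2\lfloor n/2\rfloor+2}+O_n(\log H).$$

*The infimum is over all models with $n$ variables, stable or not. The constants may depend on the distribution.*

This covers every Lorentzian. It also covers every truncated Lorentzian above rest whose support contains $2\sqrt I$ in its interior.

*Proof.* Split the firing neurons into a part with Lipschitz density supported near $\eta=0$, and a part with $\eta\ge\eta_0>0$. Proposition 1 applies to the first part.

In the second part, Eq. (8) gives $T_0\le T\le T_1$, with $T_1$ independent of $\kappa$. Put $\omega_0=\min\{1,1/T_1\}$. Since $m\le q\le1$, we have $|1-qe^{-\xi}|\le2|1-me^{-\xi}|$. Equations (9) and (12) then bound the response of this part uniformly for $|\lambda|\le\omega_0$.

Hence Eq. (16) holds for $|\lambda|\le\omega_0$, and by continuity on the imaginary axis. The model in Eq. (20) gives the upper bound.

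For the lower bound, let $\epsilon=\sup_{x\le\log\omega_0}|R(ie^x)-\Phi(x)|$. We may assume $\epsilon\le H$, so that $|R(ie^x)|\le2H$. Let $\lambda_j$ be the poles of $R$, and $k=\lfloor n/2\rfloor$.

One of the flanks $(-L,-L/2)$ and $(-L/2,\log\omega_0)$ contains at most $k$ of the numbers $\log|\lambda_j|$. It thus contains an interval $(x',x'')$ that is free of them and has length at least $(L/2-C)/(k+1)$. Write

$$R(\lambda)=\frac{\sum_{|l|\le n}d_l\lambda^l}{\prod_{|\lambda_j|\le e^{x'}}(1-\lambda_j/\lambda)\ \prod_{|\lambda_j|\ge e^{x''}}(1-\lambda/\lambda_j)} .$$

For $\lambda=ie^x$ with $x'<x<x''$, the denominator has modulus at most $2^n$. The numerator therefore has modulus at most $2^{n+1}H$. We apply the equivalence of norms on Laurent polynomials to a unit interval at each end, and obtain

$$|d_l|\max\{e^{lx'},e^{lx''}\}\le C_nH .$$

At distance at least $\log H$ from both ends, the numerator is $d_0+O_n(1)$ and the denominator is $1+O_n(1/H)$. So $R$ is constant there up to $O_n(1)$. Over the same range, $\Phi$ varies by at least $H/(k+1)-C\log H$. Hence $2\epsilon\ge H/(k+1)-C_n\log H$. ∎

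We can compare this optimum with the equations of [4]. For $b=J=0$ and mean potentials above rest, they read

$$\dot\zeta=\zeta^2-(\bar\theta-i\Delta)\zeta+I+h-u,\qquad \tau_u\dot u=-u+ar,$$

where $\zeta=v+i\pi r$, and $\bar\theta$ and $\Delta$ are the center and half-width of the Lorentzian. Their equilibria do not depend on $\kappa$, and $2\zeta-\bar\theta+i\Delta\ne0$ whenever $r\ge0$. Their transfer function is therefore $R_0/[1+aR_0/(1+\tau_u\lambda)]$, with $R_0$ independent of $\kappa$ and finite at $0$.

At $\lambda=i\sqrt\kappa$, this transfer function stays bounded, whereas $G=H+O(1)$. We conclude that these three equations have a limiting relative error of at least $1$. The best three-variable model reduces it to $1/4$, and no further.

## VII. Conclusion

We have determined how far finite-dimensional mean-field models can be improved as descriptions of the linear response of a slowly adapting IK population. With a fixed number $n$ of variables, the optimal relative error tends to $1/(2\lfloor n/2\rfloor+2)$. At a fixed small absolute error, the number of variables must grow as $\log(1/\kappa)$, with the coefficient bounded in Eq. (21). The lower bounds apply to every system of ordinary differential equations that is differentiable at its equilibrium. This includes moment closures, multi-ensemble models, and models fitted to data.

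The results also sharpen the comparison of recovery variables made in [4]. Populations with global and with neuron-specific recovery variables are assigned the same mean-field equations, but only the former can be described to fixed accuracy with boundedly many variables as $\kappa\to0$. The neurons responsible have rates between $\sqrt\kappa$ and $1$, and they all satisfy $u_i\gg\kappa$. That condition alone therefore does not ensure an accurate closure.

Our analysis leaves out noise, subthreshold coupling of the recovery variable, finite peak and reset potentials, and strong recurrent coupling. The optimal models are tied to one operating point and are not claimed to reproduce bifurcation diagrams. Finally, $H$ grows only logarithmically and we have not evaluated the additive constants, so the theorems give no numerical error bound at the parameter values simulated in [4].
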